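# A SHARP CRITERION FOR EXACT CONTROLLABILITY OF HEAT EQUATIONS WITH A MONOTONE SOURCE BY ARBITRARILY SMALL CONTROLS IN L¹

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control system $y_t=\Delta y+f(y)+u$ with Dirichlet boundary condition in a bounded $C^2$ domain of $\mathbf R^m$, $m\ge2$. The function $f$ is nondecreasing and locally Lipschitz, and the control may act anywhere in the domain. Let $\Gamma$ be the fundamental solution of $-\Delta$. We show that every continuous state can be steered exactly to every smooth target (both vanishing on the boundary), in arbitrarily short time and with $\sup_t\|u(t)\|_{L^1}$ arbitrarily small, if and only if $f(\varepsilon\Gamma)$ fails to be integrable at the origin for every $\varepsilon\ne0$. Each trajectory is bounded, and the control may be a single travelling delta. For $f(y)=|y|^{p-1}y$ with $m\ge3$ and $(m-3)p<m+1$, the same transfers are possible with arbitrarily small $L^q$ norm, $1<q<\infty$, if and only if $2pq<m(p-1)$.

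## 1. Introduction

Pontryagin's maximum principle for semilinear parabolic systems is obtained in [FA] in a space of continuous functions, where the nonlinear term may grow at any rate. That paper also proposes a parallel theory in $L^1$, with measure valued controls such as the "travelling delta" $v(t)\delta(x-x(t))$, and points out that Lebesgue spaces call for a growth condition. Here we identify this condition for the time optimal problem and describe what happens when it fails.

Consider, in a bounded domain $\Omega\subset\mathbf R^m$, $m\geq 2$, of class $C^2$, the system

$$y_t=\Delta y+f(y)+u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y^0,\tag{1.1}$$

where $f$ is nondecreasing and locally Lipschitz. The control satisfies

$$\|u(t)\|_{L^q(\Omega)}\le\varepsilon,\tag{1.2}$$

and we look for the least $T$ such that $y(T)=y^1$. One expects a weak control to move the state slowly, and to be powerless against blowup of a large state. For $q=1$ both expectations fail when $f$ grows fast in both directions. The infimum of the transfer times is then zero for all $y^0$, all smooth $y^1$ and all $\varepsilon>0$. We say that the problem *collapses*.

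Theorem 2.1 gives a necessary and sufficient condition for collapse in $L^1$, with no convexity, symmetry or homogeneity assumption on $f$. The cubic equation in dimension three satisfies it. The theorem rests on a local result (Theorem 2.2): the nonlinear term can be made to supply almost all the heat prescribed by a given control. Theorem 2.4 treats powers and $q>1$. Together these results decide every pair $(p,q)$ with $1\le q<\infty$ when $m=3$.

Optimal controls for explosive equations are studied under growth restrictions in [AQ]. The constraint (1.2) with $q=1$ is studied in [CK] for nonlinearities of absorbing type. Global controllability in the presence of blowup is proved in [FZ] for slightly superlinear $f$, and in [LW] for the cubic equation in one dimension. These two papers use localized or boundary controls whose size is not prescribed. In our global statements the size is prescribed and the location is free.

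Our growth condition is the negation of the condition of Bénilan–Brezis [BB] (Vázquez [V] if $m=2$) for semilinear equations with measure data; see [BP] for source terms. At and beyond critical growth one has weak solutions with large singular sets [PA] and nonuniqueness for the uncontrolled equation [HW], [CDNW], [T]. To our knowledge, controllability by arbitrarily small controls has not been obtained from these effects before.

Several devices are borrowed. Removing a fixed fraction of an error by localized perturbations, and iterating, is the scheme of convex integration [DS]. Concave functions of supersolutions are used as in [BCMR]. Section 5 uses the smoothing effect of paths with regular occupation densities [GH], [CG]. The pulses of Section 6 are modelled on the solution of Haraux and Weissler [HW] and rely on an estimate from [PQS], [Q].

## 2. The control system

Let $K$ be the closure of $\Omega$, and $C_0(K)$ the space of continuous functions vanishing on $\partial\Omega$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$; for measures, $\|\cdot\|_1$ is the total variation. Let $\mathcal L=\partial_t-\Delta$, and let $G(x,t)$ be the heat kernel of $\mathbf R^m$, zero for $t\le0$. The kernel of the Dirichlet semigroup $S(t)$ lies between $0$ and $G$.

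A *trajectory* is a function $y\in C([0,T];C_0(K))$ satisfying, in $L^1(\Omega)$,

$$y(t)=S(t)y(0)+\int_0^tS(t-s)\{f(y(s))+u(s)\}\,ds,$$

where $u$ is a bounded, weakly measurable, measure valued function. Thus trajectories are bounded and are determined by $y(0)$ and $u$.

A trajectory is *regular* if $u\in C(K\times[0,T])$. In that case interior estimates show that $\nabla y$ is continuous in $\Omega\times(0,T)$, and that $y$ is locally Lipschitz there for the parabolic distance $|(x,t)|=|x|+|t|^{1/2}$. We usually construct $y$ first and read off $u=\mathcal Ly-f(y)$.

The system **collapses in $L^q$** if the following holds. For all $T,\varepsilon>0$ and all $y^0,y^1\in C_0(K)$ with $\Delta y^1\in C(K)$, there is a regular trajectory with $y(0)=y^0$, $y(T)=y^1$ whose control satisfies (1.2) in $0\le t\le T$.

Let $a_m$ be the area of the unit sphere and

$$\Gamma_\ell(r)=\int_r^\ell\frac{ds}{a_ms^{m-1}}.$$

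As a function of $r=|x|$, this is the Green function of the ball $B_\ell$ with pole at the origin. The growth conditions are

$$(D_+)\qquad\int_{B_1}f(\varepsilon\Gamma_1)\,dx=+\infty\quad\text{for every }\varepsilon>0,$$

$$(D_-)\qquad\int_{B_1}f(-\varepsilon\Gamma_1)\,dx=-\infty\quad\text{for every }\varepsilon>0.$$

For $m\ge3$, $(D_+)$ means that $\int_1^\infty f(s)s^{-2(m-1)/(m-2)}ds=+\infty$. For $m=2$ it means that no bound $f(s)\le Ce^{As}$ holds in $s\geq0$.

**Theorem 2.1** *The following are equivalent.*

*(a) Both $(D_+)$ and $(D_-)$ hold.*

*(b) The system collapses in $L^1$.*

*(c) For all $T,\varepsilon,y^0,y^1$ as above, the transfer can be made by a control $v(t)\delta(x-x(t))$, with $v$, $x$ Borel functions, $x(t)\in\Omega$ and $|v(t)|\le\varepsilon$.*

*(d) For all $T,\varepsilon,y^0$, every continuous curve $[0,T]\to L^1(\Omega)$ starting at $y^0$ is a uniform limit of regular trajectories starting at $y^0$ with $\|u(t)\|_1\le\varepsilon$.*

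Heating and cooling can be treated separately, and in any open set $\omega\subset\Omega$.

**Theorem 2.2** *Assume $(D_+)$. Let $y$ be a regular trajectory whose control $u$ vanishes outside $\omega$, and let $\varepsilon>0$. There is a regular trajectory $\tilde y$ with the same initial and final states, equal to $y$ outside a compact subset of $\omega$, such that for all $t$*

$$\|\tilde u^+(t)\|_1\le\varepsilon,\qquad\|\tilde u^-(t)\|_1\le\|u^-(t)\|_1+\varepsilon,\qquad\|\tilde y(t)-y(t)\|_1\le\varepsilon .$$

**Theorem 2.3** *Assume $(D_+)$ fails. Let $R>0$ be arbitrary if $m\ge3$, and sufficiently small if $m=2$. For every $M\ge0$ there are $T_0,C>0$ such that every trajectory with $y(0)\le M$ and $\|u^+(t)\|_1\le R$ satisfies*

$$\|(y(t)-S(t)y(0))^+\|_1\le Ct\qquad(t\le T_0).\tag{2.1}$$

**Theorem 2.4** *Let $f(s)=|s|^{p-1}s$ with $p>1$, and let $m\ge3$, $1<q<\infty$.*

*(i) Assume $2pq<m(p-1)$ and $(m-3)p<m+1$. Then the system collapses in $L^q$. Moreover, a regular trajectory whose control vanishes outside $\omega$ can be replaced by another such trajectory, with the same initial and final states and with $\sup_t\|u(t)\|_q$ as small as we wish.*

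*(ii) If $2pq\ge m(p-1)$ or $q\ge2$, the system does not collapse in $L^q$.*

The following variation will take care of the ends of the control interval. Fix $A\in C_c^\infty(\mathbf R)$ with $A(0)=0$, $A'(0)=1$, $|A'|\le1$, and let $g_0,g_1\in C_c^\infty(\omega)$. For small $\lambda>0$, the trajectory

$$y-\lambda A(t/\lambda)g_0-\lambda A((t-T)/\lambda)g_1$$

has the same end states as $y$. Its control is

$$u-A'(t/\lambda)g_0-A'((t-T)/\lambda)g_1+O(\lambda),\tag{2.2}$$

with a remainder uniform in $K\times[0,T]$.

## 3. Construction of amplifying variations

We assume $(D_+)$ in this section. We first build a small steady source in which the nonlinear term produces a fixed fraction of the flux. The function we use attains its maximum on a flat disc. This set has no volume and the gradient does not degenerate near it, which makes the fraction independent of $f$.

**Lemma 3.1** *There is $\delta>0$, depending only on $m$, with the following property. Let $c,H>0$ with $f(H)\ge0$. For small $\ell$ put $\mu=c|B_\ell|/2$ and $B'=\{\mu\Gamma_\ell>H\}$. Then there is a smooth function $V$ in $\overline{B_\ell}$ such that*

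*(i) $0\le V\le\mu\Gamma_\ell$, $V=\mu\Gamma_\ell$ near $\partial B_\ell$, and $V\ge H/2$ in $B'$;*

*(ii) $-\Delta V=\phi+\psi$ with $\phi,\psi\ge0$, $\int(\phi+\psi)=\mu$ and $\int\phi\ge\delta\mu$;*

*(iii) $\|f(V)1_{B'}-\phi\|_1\le\ell\mu$.*

*Proof.* Let $r_0$ be the radius of $B'$. Since $\int_{B_\ell}\Gamma_\ell=\ell^2/2m$,

$$|B'|\le\mu\ell^2/(2mH).\tag{3.1}$$

*A function with a ridge.* For $0<r\le r_0$ let

$$\gamma=\frac1{a_mr^{m-1}},\qquad v_r=\Gamma_\ell(r)+\gamma r,\qquad D=\{x_m=0,\ |x|\le r/6\}.$$

Define $U=\Gamma_\ell$ outside $B_r$ and

$$U=\min\{\Gamma_\ell,\ v_r-\gamma\,\mathrm{dist}(x,D)\}\quad\text{in }B_r .$$

The second function in the minimum is concave, and it is at least $\Gamma_\ell(r)$ in $\overline{B_r}$. Hence $U$ is continuous and superharmonic. For $|x|\le r/3$ we have $\Gamma_\ell\ge\Gamma_\ell(r)+\gamma r\log3>v_r$, so the second function is the smaller one there. It follows that $U=v_r=\max U$ on $D$, and that $\gamma\le|\nabla U|\le3^{m-1}\gamma$ a.e. in $B_r$.

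Define $g_r$ by $g_r(\Gamma_\ell(s))=|\Gamma_\ell'(s)|$ for $r\le s\le\ell$, and $g_r(v)=\gamma$ for $v\ge\Gamma_\ell(r)$. There is $c_m>0$ such that, for every Borel function $\Phi\ge0$,

$$|\nabla U|\ge g_r(U)\ \text{ a.e.},\qquad\int_{B_\ell}\Phi(U)\,dx\ge c_m\int_0^{v_r}\frac{\Phi(v)}{g_r(v)^2}\,dv .\tag{3.2}$$

For the values $v<\Gamma_\ell(r)$, the integral inequality follows from polar coordinates. For the others, integrate along the segments normal to $D$ that join $D$ to $\partial B_r$. On each of them $U$ passes from $v_r$ to $\Gamma_\ell(r)$ with slope at most $3^{m-1}\gamma$, and the area of $D$ is a fixed multiple of $1/\gamma$.

*The profile.* Let $\Psi_r$ be the $C^1$ function equal to $\mu v$ for $v\le H/\mu$ and satisfying

$$\Psi_r''=-f(\max\{\Psi_r,H\})/g_r^2\qquad(v>H/\mu).$$

It is concave, so $\Psi_r\le\mu v$ and it exists for all $v$. The final slope $\Psi_r'(v_r)$ is continuous in $r$.

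For $r=r_0$ and small $\ell$ we have $\mu v_r=(m-1)H+\mu\ell^{2-m}/a_m\le mH$. By (3.1), the slope then drops by at most

$$f(mH)\,r_0/\gamma=mf(mH)|B'|<\mu/2 .$$

Suppose that $\Psi_r'(v_r)>\mu/2$ for all $r\le r_0$. Then $\Psi_r\ge\mu v/2$ on $[0,v_r]$, and

$$\frac\mu2\ge\int_{H/\mu}^{\Gamma_\ell(r)}\frac{f(\Psi_r)}{g_r^2}\,dv\ge\int_{|x|>r,\ \mu\Gamma_\ell>2H}f(\mu\Gamma_\ell/2)\,dx .$$

As $r\to0$ this contradicts $(D_+)$. We may therefore fix $r<r_0$ with $\Psi_r'(v_r)=\mu/2$.

*Conclusion.* Let $V^*=\Psi_r(U)$. It equals $\mu\Gamma_\ell$ outside $B'$ and lies between $H$ and $\mu\Gamma_\ell$ in $B'$. For a test function $\varphi\ge0$, superharmonicity of $U$ and (3.2) give

$$\int\nabla V^*\cdot\nabla\varphi=\int\nabla U\cdot\nabla(\Psi_r'(U)\varphi)-\int\Psi_r''(U)|\nabla U|^2\varphi\ \ge\int_{B'}f(V^*)\varphi .$$

Thus $-\Delta V^*$ is a measure dominating $f(V^*)1_{B'}$. Its mass is the flux $\mu$ through $\partial B_\ell$. By (3.2) again, $\int_{B'}f(V^*)\ge c_m\mu/2$.

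Let $V$ and $\phi$ be the convolutions of $V^*$ and $f(V^*)1_{B'}$ with a sufficiently narrow radial mollifier. Convolution does not increase $V^*$, and leaves it unchanged away from $B'$, where it is harmonic. Since $V^*$ is continuous, (i)–(iii) hold with $\delta=c_m/2$. ∎

We now insert these sources into a trajectory.

**Lemma 3.2** *There is $\delta_1\in(0,1)$, depending only on $m$, with the following property. Let $y$ be a regular trajectory, $O\Subset\Omega$ an open cube and $I'\Subset I\Subset(0,T)$ open intervals. Assume $u\ge c>0$ in $O\times I$. For every $\eta>0$ there is a regular trajectory $\tilde y$, equal to $y$ outside a compact subset of $O\times I$, such that*

$$\|\tilde y(t)-y(t)\|_1\le\eta|O|,\qquad\|\tilde u(t)-u(t)\|_1\le2c|O|\qquad(t\in I),$$

$$\int_O\tilde u^+\le\int_Ou-\delta_1c|O|+\eta|O|,\qquad\int_O\tilde u^-\le\eta|O|\qquad(t\in I').$$

*Proof.* Let $M=\max|y|$ and take $H>2M$ with $f(H)\ge0$. Divide $O$ into cubes of side $2\ell$. We work in the ball inscribed in one of them, which we call $B_\ell$. The symbol $o(\mu)$ refers to $\ell\to0$ with $H$ fixed, and is uniform in the ball and in $t\in I$.

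Fix a radial $\vartheta\in C_c^\infty(B_1)$ with $0\le\vartheta\le1$ and mean value $1/2$. Let $V_0$ solve $-\Delta V_0=c\vartheta(x/\ell)$ in $B_\ell$ with zero boundary values. Then $V_0=O(\ell^2)$ and $\nabla V_0=O(\ell)$. Also $V_0=\mu\Gamma_\ell=V$ near $\partial B_\ell$.

Let $\zeta=Z(\mu\Gamma_\ell/H)$, where $Z$ is smooth, $0\le Z\le1$, $Z=0$ on $[0,1/2]$ and $Z=1$ on $[1,\infty)$. As in (3.1), and by polar coordinates,

$$|\mathrm{supp}\,\zeta|+\|\nabla\zeta\|_1=o(\mu),\qquad\|\Delta\zeta\|_1=\frac\mu H\int|Z''| .$$

Take $a\in C_c^\infty(I)$ with $0\le a\le1$ and $a=1$ on $I'$, and set

$$\tilde y=y+a(t)w,\qquad w=V-V_0-\zeta\,(y-V_0).$$

The new control is continuous and is given by

$$\tilde u=u+a'w+a\mathcal Lw-\{f(\tilde y)-f(y)\}.$$

We have $\|w\|_1=o(\mu)$. Since $\nabla y$ and $\mathcal Ly$ are bounded in $O\times I$,

$$\mathcal Lw=\phi+\psi-c\vartheta(x/\ell)+e,\qquad\|e\|_1\le C(M+1)\mu/H+o(\mu),$$

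where $C$ depends only on $Z$.

Outside $B'$ the function $w$ is bounded independently of $\ell$, so $f(\tilde y)-f(y)$ has $L^1$ norm $o(\mu)$ there. In $B'$ we have $\tilde y=(1-a)y+aV$. Hence $f(-M)\le f(\tilde y)\le f(V)$, with equality on the right when $a=1$. Bounded terms contribute $o(\mu)$ in $B'$, by (3.1).

Choose $H$ large and then $\ell$ small. By (ii) and (iii), $\|\tilde u-u\|_{L^1(B_\ell)}\le4\mu$ for all $t$. For $t\in I'$, up to an error whose $L^1$ norm is an arbitrarily small multiple of $\mu$,

$$\tilde u=u-c\vartheta(x/\ell)+\psi .$$

The right side is nonnegative, and its integral over $B_\ell$ is at most $\int_{B_\ell}u-\delta\mu$.

Finally, the sum of $\mu$ over all the balls is $2^{-m-1}|B_1|\,c|O|\le c|O|/2$. The lemma follows with $\delta_1=2^{-m-1}|B_1|\delta$. ∎

*Proof of Theorem 2.2.* Apply (2.2) with $g_0,g_1$ close in $L^1$ to $u^+(0),u^+(T)$. Near $t=0$ the new control is close to $(1-A')u^+(0)-u^-(0)$, so its negative part is almost unchanged. The same holds near $T$. We may thus assume that, for some $\tau>0$,

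$$\|u^+(t)\|_1\le\varepsilon/2\quad\text{for }t\notin[\tau,T-\tau].\tag{3.3}$$

We claim that for every $\eta'>0$ we can modify $y$ in a compact subset of $\omega\times(0,T)$, by at most $\eta'$ in $L^1$ at each time, so that

$$\|\tilde u^\pm(t)\|_1\le\|u^\pm(t)\|_1+\eta'\qquad(0\le t\le T),\tag{3.4}$$

$$\|\tilde u^+(t)\|_1\le(1-\delta_1)\|u^+(t)\|_1+\eta'\qquad(\tau\le t\le T-\tau).\tag{3.5}$$

Take finitely many disjoint cubes $O_j\Subset\omega$, each of measure at most $\eta$, covering $\omega$ up to measure $\eta$. For each $j$ take consecutive open intervals $I_{ij}\Subset(0,T)$ whose closures cover $[\tau,T-\tau]$. We require that $u$ oscillate by at most $\eta$ in each box $O_j\times I_{ij}$, and that no endpoint be used for two different values of $j$.

Choose $I'_{ij}\Subset I_{ij}$ so large that any given $t$ lies in $\bigcup_i(\overline{I_{ij}}\setminus I'_{ij})$ for at most one $j$. Apply Lemma 3.2 in each box where $c_{ij}=\inf u$ is positive, with $c=c_{ij}$.

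In every box $c_{ij}^+\ge u^+-\eta$. At a given time, the exceptional cube and the uncovered part of $\omega$ contribute at most $4\eta\|u\|_\infty$. Summing over the other cubes gives (3.4) and (3.5) if $\eta$ is small.

Now apply the claim $n$ times, where $(1-\delta_1)^n\sup_t\|u^+(t)\|_1\le\varepsilon/2$, with tolerances of sufficiently small sum. In view of (3.3), this proves the theorem. ∎

## 4. The time optimal problem in L¹

We begin with the bound on the speed.

*Proof of Theorem 2.3.* Let $f_1=f(M+2)^+$ and $F=(f(y)-f_1)^+$. For $t\le1/(1+f_1)$,

$$y(t)\le S(t)y(0)+f_1t+z(t)\le M+1+z(t),\qquad z(t)=\int_0^tS(t-s)(u^++F)(s)\,ds.\tag{4.1}$$

The function $\|F(t)\|_1$ is continuous and vanishes at $0$. Suppose it is at most $R$ up to time $t$.

The part of $z(t)$ coming from $t-s\le\tau$ has $L^1$ norm at most $2R\min(t,\tau)$. The remaining part is bounded by $\lambda/2$ if we take

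$$\tau=\tau(\lambda)=C(R/\lambda)^{2/(m-2)}\quad(m\ge3),\qquad\tau(\lambda)=e^{-\pi\lambda/R}\quad(m=2).$$

Hence $|\{z(t)>\lambda\}|\le4R\min(t,\tau(\lambda))/\lambda$, and

$$\|F(t)\|_1\le4R\int_1^\infty\frac{\min(t,\tau(\lambda))}{\lambda}\,df(M+1+\lambda).$$

Since $(D_+)$ fails, $\int_1^\infty\lambda^{-1}\tau(\lambda)\,df(M+1+\lambda)$ is finite, provided $R$ is small when $m=2$. By dominated convergence, the right side is less than $R$ for $t\le T_0$, with $T_0$ independent of the trajectory. By continuity, $\|F(t)\|_1<R$ for all $t\le T_0$. The first inequality in (4.1) now gives (2.1). ∎

*Proof of Theorem 2.1, except for (c).* Assume (a). Apply Theorem 2.2 with $\omega=\Omega$, and then apply it to $-y$ with the nonlinearity $-f(-s)$. This replaces any regular trajectory by one with the same end states, uniformly close to it in $L^1$, and with $\|u(t)\|_1\le\varepsilon$.

To obtain (b), start from the regular trajectory

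$$(1-t/T)S(t)y^0+(t/T)y^1 .$$

To obtain (d), start from the trajectories $S(t)y^0+w$ with $w\in C_c^\infty(\Omega\times(0,T])$, which are dense among the curves in question.

Conversely, if $(D_+)$ fails, (2.1) with $y^0=0$ contradicts each of (b), (c) and (d). The case of $(D_-)$ is symmetric. ∎

## 5. The travelling delta

It remains to prove that (b) implies (c). Under $(D_+)$ the nonlinear term is not integrable on the steady temperature of a fixed point source, however weak. We therefore use a source that moves irregularly enough to keep the temperature continuous. By the *potential* of $u$ we mean $\int_0^tS(t-s)u(s)\,ds$.

**Lemma 5.1** *Let $u\in C(K\times[0,T])$ with $\|u(t)\|_1\le\varepsilon$. There are travelling deltas with $|v(t)|\le\varepsilon$ whose potentials belong to $C([0,T];C_0(K))$ and converge uniformly to the potential of $u$.*

*Proof.* Write $t\in[0,1)$ in base $2^{m+1}$, so that each digit consists of $m+1$ bits. Define $X(t)\in[0,1]^m$ by taking the first $m$ bits of the $k$-th digit as the $k$-th binary digits of its coordinates.

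The map $X$ carries Lebesgue measure on a basic interval of length $2^{-(m+1)k}$ to $2^{-k}$ times Lebesgue measure on a dyadic cube. Hence $X$ preserves measure. Moreover, the image of Lebesgue measure on any interval $J$ has density at most $C|J|^\alpha$, where $\alpha=1/(m+1)$.

Replace $u$ by its averages over small boxes. This changes the potential by a uniformly small amount and keeps the bound $\varepsilon$. Treating the time intervals separately, we may assume $u=\sum c_j1_{O_j}$, with finitely many cubes $O_j\Subset\Omega$ and $\sum|c_j||O_j|\le\varepsilon$.

Choose disjoint subintervals of $[0,1)$ of lengths $|c_j||O_j|/\varepsilon$. On the $j$-th one let $v=\varepsilon\,\mathrm{sign}\,c_j$, and let $x(\cdot)$ be the affine copy of $X$ with values in $O_j$. Let $v=0$ elsewhere, extend both functions with period $1$, and put

$$u_N(t)=v(Nt)\,\delta(x-x(Nt)).$$

The mean of $u_N$ over a period is $u$.

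Let $J$ be an interval with $|J|\le1$. Counting full and partial periods, we see that $\int_J|u_N(s)|\,ds$ has density at most

$$C\{|J|+N^{-1}\min(1,N|J|)^\alpha\}\le C|J|^\alpha .$$

Also $G(\cdot,s)\le2^{m/2}G(\cdot,\tau)$ for $\tau/2\le s\le\tau$. Summing over dyadic intervals, the times $s\in(t-\tau,t)$ contribute at most $C\tau^\alpha$ to the potential, uniformly in $x$, $t$ and $N$.

For $t-s\ge\tau$ the Dirichlet kernel is uniformly continuous and vanishes on the boundary. The corresponding parts of the potentials therefore converge uniformly, by periodic averaging. Let $\tau\to0$. ∎

*Proof that (b) implies (c).* Let $\bar y$ be a regular trajectory from $y^0$ to $y^1$ with $\|\bar u(t)\|_1\le\varepsilon/2$, and put $t_k=T(1-2^{-k})$. There are numbers $\eta_k\downarrow0$ with the following property. For $e\in C_0(K)$ with $\|e\|_\infty\le\eta_k$, the regular trajectory

$$\bar y(t)+\frac{t_{k+1}-t}{t_{k+1}-t_k}\,S(t-t_k)e\qquad(t_k\le t\le t_{k+1})$$

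has a control of $L^1$ norm at most $\varepsilon$. It joins $\bar y(t_k)+e$ to $\bar y(t_{k+1})$.

By Lemma 5.1 and Gronwall's inequality, a travelling delta with $|v|\le\varepsilon$ produces, from the same state, a trajectory within $\eta_{k+1}$ of this one in the supremum norm. Start with $e=0$ and continue inductively. Then $\|y(t)-\bar y(t)\|_\infty\to0$ as $t\to T$, so $y$ extends continuously with $y(T)=y^1$. This completes the proof of Theorem 2.1. ∎

## 6. Control sets in L^q

In this section $f(s)=|s|^{p-1}s$ and $\beta=1/(p-1)$. The iteration of Section 3 concentrates the control and is of no use for $q>1$. We use instead solutions that grow out of a segment, and start them with a control running rapidly along the segment. Their cross sections have dimension $m-1$, which is why $p$ may exceed the Sobolev exponent of $\mathbf R^m$.

Assume the hypotheses of Theorem 2.4 (i). They imply

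$$m/2>q(\beta+1),\qquad q<2,\tag{6.1}$$

the latter because $m(p-1)<3p+1<4p$. Fix a smooth function $\theta(t)$ with $0\le\theta\le1$, $\theta=1$ for $t\le1/2$ and $\theta=0$ for $t\ge1$. For a constant $b$ write $g(s)=f(b+s)-f(b)$.

**Lemma 6.1** *There are $L,c_0,C>0$ such that, for $|b|\le1$ and $|\mu|\le c_0$, the equation $\mathcal LW=\theta(t)g(W)$ has a classical solution in $\mathbf R^m\times(0,1]$ with $\int W(x,1)\,dx=\mu$ and*

$$|W|\le C\min\{t^{-\beta},\,|\mu|t^{-m/2}\}\,e^{-d(x)^2/8t},\tag{6.2}$$

*where $d(x)=\max\{|x_1|,\dots,|x_{m-1}|,\,|x_m|-2L\}$.*

*Proof.* By symmetry we may take $\mu>0$. We need two tools.

The first is [Q, Theorem 4(i)], which rests on [PQS]. Let $(n-2)p<n+2$, and let $g$ be continuous with $g(s)/s^p\to1$ as $s\to\infty$. Then every nonnegative classical solution of $\mathcal Lw=g(w)$ in $\mathbf R^n\times(0,T)$ satisfies

$$w\le C(n,g)\{1+t^{-\beta}+(T-t)^{-\beta}\}.\tag{6.3}$$

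We use this with $n=m-1$. Scaling reduces our functions $g$ to the cases $b=0,\pm1$, so the constant is uniform for $|b|\le1$.

The second is a barrier. Let $w$ be a bounded continuous solution of $\mathcal Lw=aw$ for $\rho\le t\le1$, where $\rho\geq0$. Assume that $a$ is bounded, $0\le a\le C_0/t$ and $0\le w\le At^{-\kappa}$. For $\xi=\pm x_i-\text{const}$, the function $\Pi=t^{-\kappa}e^{-\xi^2/8t}$ satisfies $\mathcal L\Pi\ge C_0\Pi/t$ where $\xi^2\ge16(C_0+\kappa)t$. Elsewhere $w\le C_1A\Pi$, with $C_1=e^{2(C_0+\kappa)}$. By the maximum principle, $w\le C_1A\Pi$ in $\{\xi\ge0\}$ if this holds initially (for $\rho=0$, if $w$ vanishes there initially). The same argument applies in a slab, with the sum of two barriers.

*Step 1: the cross section.* Choose $c_1>0$ so that the solution of $s'=g(s)$, $s(0)=c_1$, exists on $[0,1]$ for all $|b|\le1$. Let $\varphi\ge0$ be continuous, nonzero and supported in a ball of radius $r$ about the origin of $\mathbf R^{m-1}$.

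Consider the set of $\lambda\ge0$ for which the solution of $\mathcal Lw=g(w)$, $w(0)=\lambda\varphi$, is bounded on $[0,1]$ and satisfies $\|w(1)\|_\infty\le c_1$. It contains $0$, and it is bounded because $w\ge G*w(0)$. These solutions extend to $t=2$, so (6.3) gives $w\le Ct^{-\beta}$ for $t\le1$. Together with local existence, this shows that the set is closed. At its largest element $\|w(1)\|_\infty=c_1$, by continuous dependence.

Apply the barrier with $a=g(w)/w$ and let $r\to0$ along a subsequence. We obtain a solution $w^*\ge0$ in $\mathbf R^{m-1}\times(0,1]$ with

$$w^*\le Ct^{-\beta}e^{-x_i^2/8t}\quad(i<m),\qquad\|w^*(1)\|_\infty=c_1 .$$

Since $g(w^*)\le Cw^*/t$, we also have $\|w^*(1/2)\|_\infty\ge c_2>0$.

*Step 2: the segment.* Let $\varphi_L(x_m)$ be a cutoff equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$. For small $\rho>0$ and $0\le\lambda\le1$, solve $\mathcal LW=\theta g(W)$ in $\mathbf R^m$ with $W(\rho)=\lambda\varphi_Lw^*(\rho)$. Comparison gives $0\le W\le w^*$, and the barrier gives $W\le Ct^{-\beta}e^{-d^2/8t}$.

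The mass of $W$ is nondecreasing. Smoothing on $[t/2,t]$ therefore yields

$$\|W(t)\|_\infty\le Ct^{-m/2}\int W(x,1)\,dx\qquad(2\rho\le t\le1).\tag{6.4}$$

For $\lambda=1$, apply the barrier to $w^*-W$ in the slab $|x_m|\le L$, up to $t=1/2$. It gives $w^*-W\le Ce^{-L^2/4}$ at $x_m=0$, $t=1/2$, with $C$ independent of $L$. Fix $L$ so that this is at most $c_2/2$. By (6.4), $\int W(x,1)\,dx\ge c_0>0$.

For $\lambda=0$ the mass is zero, so some $\lambda$ gives mass exactly $\mu$. Let $\rho\to0$ along a subsequence. The limit has mass $\mu$ at $t=1$, satisfies the first bound in (6.2), and is at most $C\mu t^{-m/2}$. For the second bound, use the barrier with $\kappa=m/2$, starting at any time so small that $t^{-\beta}\le\mu t^{-m/2}$. ∎

Extend $W$ by zero for $t\le0$ and by the heat flow for $t\ge1$. Since $f'$ is locally Hölder continuous, interior Schauder estimates apply to $W$ and $W_t$ on cylinders of size $\sqrt t$. They give

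$$t^{3/2}|\nabla W_t|+t^2|W_{tt}|\le Ct^{-\beta}e^{-d^2/Ct}\qquad(0<t\le1/2),\tag{6.5}$$

and the corresponding bounds for $\nabla W$, $\nabla^2W$ and $W_t$. Thus $W$ is a classical solution outside the segment $\{d=0,\ t=0\}$.

We have $|W|\le C|\mu|$ for $t\ge1/2$. For $P=(x,t)$ with $|P|$ large we also have

$$|W-\mu G|+|P|\,|\nabla(W-\mu G)|\le C|\mu|\,|P|^{-m-1}.\tag{6.6}$$

For $t\le2$ this follows from Gaussian decay. For $t\ge2$, write

$$W-\mu G=\int\{G(x-\xi,t-1)-G(x,t)\}W(\xi,1)\,d\xi ,$$

and use (6.2) together with the mean value theorem for $|\xi|\le|P|/4$.

*Proof of Theorem 2.4 (i).* Let $\bar y$ be the given trajectory, with control $\bar u$. By (2.2) we may assume $\bar u(0)$ and $\bar u(T)$ small in $L^q$. Then there is $h\in C_c(\omega\times(0,T))$ with $\sup_t\|\bar u-h\|_q$ small. It suffices to modify $\bar y$ in a compact subset of $\omega\times(0,T)$ so that its control becomes $\bar u-h$, up to a small error.

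*Step 1: an array of pulses.* For small $\sigma$ put

$$R=\sigma\log(1/\sigma),\qquad\ell=\sigma^{m/(m+2)},\qquad\Lambda=\sigma^{1/2},$$

so that $\sigma\ll R\ll\ell\ll\Lambda$. Cover the support of $h$ by boxes of a grid with spatial side $\ell$ and duration $\ell^2$. In each box choose $P_j=(x_j,t_j)$, with $x_j$ at the center and $t_j$ in the middle half of the time interval. A time layer contains at most $C\ell^{-m}$ boxes, so we can arrange that

$$|t_i-t_j|\ge c\,\ell^{m+2}=c\,\sigma^m\qquad(i\ne j).\tag{6.7}$$

Let $b_j=\bar y(P_j)$. Apply Lemma 6.1 with $b=\sigma^{2\beta}b_j$ and $\mu=\sigma^{2\beta}h(P_j)$, and set

$$W_j=\sigma^{-2\beta}W\big((x-x_j)/\sigma,\ (t-t_j)/\sigma^2\big).$$

The final mass of $W_j$ is $\ell^{m+2}h(P_j)$, and

$$\mathcal LW_j=\theta((t-t_j)/\sigma^2)\{f(b_j+W_j)-f(b_j)\}.$$

For $|P-P_j|\ge R$, (6.2) shows that $\mathcal LW_j$ is smaller than any power of $\sigma$. In the same region, (6.6) gives

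$$|W_j|+|P-P_j|\,|\nabla W_j|\le C\ell^{m+2}|P-P_j|^{-m}.\tag{6.8}$$

Let $\chi$ be smooth, equal to $1$ for $|P|\le1$ and to $0$ for $|P|\ge2$. Let $\chi_j$ and $\zeta_j$ be its parabolic dilates about $P_j$ by $\Lambda$ and by $R$. Write $\mathcal L(\chi_jW_j)=\chi_j\mathcal LW_j-h_j$.

We have $\mathcal L(\chi G)=\delta_0-\Phi$, where $\delta_0$ is the unit mass at the origin, $\Phi\in C_c^\infty$ and $\int\Phi=1$. By (6.6),

$$h_j=(\ell/\Lambda)^{m+2}h(P_j)\Big\{\Phi\Big(\frac{x-x_j}\Lambda,\frac{t-t_j}{\Lambda^2}\Big)+O(\sigma/\Lambda)\Big\},$$

and $h_j=0$ for $|P-P_j|\ge2\Lambda$. Hence $\sum h_j$ is a Riemann sum up to $o(1)$, and it tends uniformly to $h$.

*Step 2: flattening the background.* Put

$$Y_j=\bar y+\sum_{i\ne j}\chi_iW_i,\qquad y=\bar y+\sum_j\chi_jW_j-\sum_j\zeta_j(Y_j-b_j).$$

The points $P_i$ are at mutual distances at least $\ell/2$. By (6.8), the terms $\chi_iW_i$ with $|P-P_i|\ge\ell/4$ add up to $O(\Lambda^2)$, and their gradients to $O(\Lambda)$. Consequently, for $|P-P_j|\le2R$,

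$$|Y_j-b_j|\le CR,\qquad|\nabla Y_j|+|\mathcal LY_j|\le C .$$

Outside the singular segments, the control $u=\mathcal Ly-f(y)$ behaves as follows.

- If $|P-P_j|\le R$, then $y=b_j+W_j$. Here $u=-f(b_j)$ for $t-t_j\le\sigma^2/2$, and $|W_j|\le C$ afterwards. So $|u|\le C$.
- If $R\le|P-P_j|\le2R$, then $|y|\le C$ and $|u|\le C/R$.
- Elsewhere $|y-\bar y|\le C\{(\sigma/R)^m+\sigma\}$. So $u=\bar u-h+o(1)$ uniformly.

By (6.7), at any fixed time the first two regions, taken over all $j$, have measure at most $CR^{m+2}\sigma^{-m}$. Since $q<2$,

$$\sup_t\|u-(\bar u-h)\|_q^q\le CR^{2-q}(R/\sigma)^m+o(1)\longrightarrow0 .$$

*Step 3: removing the singularities.* Fix $\sigma$, on which constants may now depend. There are finitely many segments, and we treat each separately. Translate $P_j$ to the origin and, for small $\rho>0$, let

$$W^\rho(x,t)=\{1-\theta(s/2\rho)\}\,W_j(x,s),\qquad s=t-\sqrt\rho\,x_m .$$

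This function vanishes for $s\le\rho$ and has no singularity. Replace $y$ by $y+\varphi\,(W^\rho-W_j)$, where the cutoff $\varphi$ equals $1$ near the segment and is supported in $\{|P|<R,\ |t|<\sigma^2/4\}$.

Away from the segment, $W^\rho\to W_j$ locally uniformly, together with two space derivatives and one time derivative. So the control changes by $o(1)$ where $\varphi\ne1$.

Where $\varphi=1$, the control changes by

$$E=\mathcal LW^\rho-f(b_j+W^\rho)+f(b_j).$$

Write $x=(x',x_m)$. By (6.2) and (6.5), $E$ vanishes for $s\le\rho$, and for $s>\rho$

$$|E|\le C\{\rho^{-\beta-1}1_{s\le2\rho}+\rho^{1/2}s^{-\beta-3/2}+\rho s^{-\beta-2}\}e^{-|x'|^2/Cs}\le C\rho^{1/2}s^{-\beta-3/2}e^{-|x'|^2/Cs}.$$

At a fixed time $|dx_m|=\rho^{-1/2}|ds|$. Hence, uniformly in $t$,

$$\int_{\varphi=1}|E|^q\,dx\le C\rho^{(q-1)/2}\int_\rho^1s^{(m-1)/2-q(\beta+3/2)}\,ds\le C\{\rho^{m/2-q(\beta+1)}+\rho^{(q-1)/2}|\log\rho|\}.$$

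This tends to zero, by (6.1) and $q>1$. For small $\rho$ we obtain the required regular trajectory. Collapse follows by taking $\omega=\Omega$ and the trajectory used for (b) in Section 4. ∎

*Proof of Theorem 2.4 (ii).* Take $y^0=0$ and $T\le1$.

Assume first that $2pq\ge m(p-1)$, that is, $m/2q\le\beta+1$. We use a weak type estimate of the kind in [Y]. Let a source have norm at most $1$ in the weak space $L^{q,\infty}$ at all times, and split its potential at $t-s=\tau$. The recent part has $L^{q,\infty}$ norm at most $C\tau$, and the rest is bounded by $C\tau^{-\beta}$. Choosing $\tau$ so that $C\tau^{-\beta}=\lambda/2$, we see that the potential exceeds $\lambda$ in modulus on a set of measure at most $C\lambda^{-pq}$.

Thus $N(t)=\sup_{s\le t}\|y(s)\|_{L^{pq,\infty}}$ satisfies $N\le C(N^p+\varepsilon)$. For small $\varepsilon$, continuity gives $N\le2C\varepsilon$, which excludes collapse.

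If $q\ge2$, multiply (1.1) by $y_t$ and integrate. We obtain

$$\frac12\|\nabla y(T)\|_2^2-\frac1{p+1}\|y(T)\|_{p+1}^{p+1}\le\frac14\int_0^T\|u\|_2^2\,dt\le C\varepsilon^2 .$$

So a target for which the left side is positive cannot be reached when $\varepsilon$ is small. ∎

## 7. Final remarks

For $f(s)=|s|^{p-1}s$ and $m\ge3$, the system collapses in $L^1$ exactly when $p\ge m/(m-2)$. For $m=2$ it collapses when $f(s)=se^{s^2}$, but not when $f(s)=\sinh s$. For the ignition model $f(s)=e^s$ with $m\ge3$, only $(D_+)$ holds. By Theorems 2.2 and 2.3, a bound on the heating is then no restriction, while a bound on the cooling is one.

When the system collapses, the time optimal problem with a smooth target $y^1\ne y^0$ has no solution, so there is no optimal control to which a maximum principle could apply. By Theorem 2.1 (d), relaxation by closure in $L^1$ erases the equation altogether. Each of our trajectories is bounded, but the bounds are not uniform in $T$ and $\varepsilon$. A state constraint $|y|\le M$ bounds $f(y)$ and restores a positive lower bound for the transfer time.

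We have treated only the Laplacian. For $\omega\ne\Omega$, Theorems 2.2 and 2.4 concern transfers that are already possible with some control, and do not say which transfers these are. For powers, the cases left undecided are $m\ge4$, $p\ge(m+1)/(m-3)$, $1<q<\min\{2,\,m(p-1)/2p\}$. Theorem 2.4 (ii) shows that the condition $2pq<m(p-1)$ alone is not sufficient when $m\ge5$ and $p>m/(m-4)$.

## References

[AQ] H. AMANN and P. QUITTNER, Optimal control problems with final observation governed by explosive parabolic equations, SIAM J. Control Optim. 44 (2005) 1215–1238

[BB] Ph. BÉNILAN and H. BREZIS, Nonlinear problems related to the Thomas–Fermi equation, J. Evol. Equ. 3 (2003) 673–770

[BCMR] H. BREZIS, T. CAZENAVE, Y. MARTEL and A. RAMIANDRISOA, Blow up for $u_t-\Delta u=g(u)$ revisited, Adv. Differential Equations 1 (1996) 73–90

[BP] P. BARAS and M. PIERRE, Critère d'existence de solutions positives pour des équations semi-linéaires non monotones, Ann. Inst. H. Poincaré Anal. Non Linéaire 2 (1985) 185–212

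[CDNW] T. CAZENAVE, F. DICKSTEIN, I. NAUMKIN and F. B. WEISSLER, Sign-changing self-similar solutions of the nonlinear heat equation with positive initial value, arXiv:1706.01403

[CG] R. CATELLIER and M. GUBINELLI, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016) 2323–2366

[CK] E. CASAS and K. KUNISCH, Optimal control of semilinear parabolic equations with non-smooth pointwise-integral control constraints in time-space, Appl. Math. Optim. 85 (2022)

[DS] C. DE LELLIS and L. SZÉKELYHIDI, The Euler equations as a differential inclusion, Ann. of Math. 170 (2009) 1417–1436

[FA] H. O. FATTORINI, Optimal control problems for distributed parameter systems governed by semilinear parabolic equations in $L^1$ and $L^\infty$ spaces, in *Optimal Control of Partial Differential Equations*, Springer Lecture Notes in Control and Information Sciences (1991)

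[FZ] E. FERNÁNDEZ-CARA and E. ZUAZUA, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincaré Anal. Non Linéaire 17 (2000) 583–616

[GH] D. GEMAN and J. HOROWITZ, Occupation densities, Ann. Probab. 8 (1980) 1–67

[HW] A. HARAUX and F. B. WEISSLER, Non-uniqueness for a semilinear initial value problem, Indiana Univ. Math. J. 31 (1982) 167–189

[LW] Q. LÜ and Y. WANG, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364

[PA] F. PACARD, Existence and convergence of positive weak solutions of $-\Delta u=u^{n/(n-2)}$ in bounded domains of $\mathbf R^n$, $n\ge3$, Calc. Var. Partial Differential Equations 1 (1993) 243–265

[PQS] P. POLÁČIK, P. QUITTNER and Ph. SOUPLET, Singularity and decay estimates in superlinear problems via Liouville-type theorems, II: Parabolic equations, Indiana Univ. Math. J. 56 (2007) 879–908

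[Q] P. QUITTNER, Optimal Liouville theorems for superlinear parabolic problems, Duke Math. J. 170 (2021) 1113–1136; arXiv:2003.13223

[T] B. T. TOREBEK, Nonuniqueness and failure of positivity preservation for doubly critical semilinear heat equations, arXiv:2610.40315

[V] J. L. VÁZQUEZ, On a semilinear equation in $\mathbf R^2$ involving bounded measures, Proc. Roy. Soc. Edinburgh Sect. A 95 (1983) 181–202

[Y] M. YAMAZAKI, The Navier–Stokes equations in the weak-$L^n$ space with time-dependent external force, Math. Ann. 317 (2000) 635–675
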